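\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Name}{\mathsf{Name}}
\newcommand{\Le}{\mathsf{Le}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Go}{\mathsf{Go}}
\newcommand{\More}{\mathsf{More}}
\newcommand{\Later}{\mathsf{Later}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\First}{\mathsf{First}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\tp}{\operatorname{tp}}

\title{Eliminating Undefined Answers over Unordered Databases:\\
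Doubling the Arity Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
A Datalog program with negation is total if its well-founded model never contains an undefined atom. Flum, Kubierschky, and Lud\"ascher proved that, on finite databases, the true answers of every program are computed by a total program. We determine the worst-case cost of this theorem in the arity of the intensional predicates, over databases without a built-in order. For every $k\geq1$, arity $2k$ suffices for all programs of arity $k$, and arity $2k-1$ does not. The lower bound holds for the one-rule win--move program on $k$-tuples, whose input relation has arity $2k$. A program that recognizes the drawn positions must negate an intensional predicate of arity at least $2k$, even if it is not total and has arbitrarily many variables and unnegated predicates of arbitrary arity. We also prove that translating between the well-founded and the inflationary semantics has worst-case cost exactly $2k$ in each direction. For inflationary programs, the lower bound extends to translations into least fixed-point logic with nested and simultaneous inductions, provided that the inductions have no free first-order parameters.

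\section{Introduction}\label{sec:intro}
Before a system can explain or repair an undefined answer, it has to establish that the answer is undefined. Under the well-founded semantics (WFS)~\cite{vgrs}, a rule cannot do this by inspecting the answer, because the negation of an undefined atom is again undefined. The test can nevertheless be programmed. On finite databases, well-founded Datalog, its total fragment, and inflationary Datalog all express the fixpoint queries~\cite{vg,av,fkl97,fkl00}. Thapa's study of causes for undefined answers starts from this equivalence. Its game representation combines two total games, which recognize the true and the false answers of the given program~\cite[Section~3]{thapa}.

The known translations between these languages introduce predicates with more arguments than the original ones. This matters because arity is the exponent of the space used by a program. Over $N$ constants, a program of arity $k$ has $O(N^k)$ intensional atoms, so doubling the arity squares this bound. We ask whether the increase comes from the known proofs or from the languages themselves. We show that, on unordered databases, a factor of two is both sufficient and unavoidable.

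\begin{example}\label{ex:game}
Let $\bar x$ and $\bar y$ be tuples of $k$ variables. The program $\Pi_k$ consists of the rule
\begin{equation}\label{eq:win}
 \Win(\bar x)\leftarrow\Move(\bar x,\bar y),\neg\Win(\bar y).
\end{equation}
Its input is a game whose positions are $k$-tuples, such as the placements of $k$ pieces on a board. The atom $\Win(\bar a)$ is true if $\bar a$ is won for the player to move, false if it is lost, and undefined if it is drawn. The program has arity $k$. It stores nothing about a position until that position is decided.
\end{example}

\begin{example}\label{ex:total}
The following program computes the won positions and leaves no atom undefined. Every variable stands for a $k$-tuple, $\Pos$ lists the endpoints of moves, and $\star$ is a tuple that does not occur in the database.
\[
\begin{aligned}
 \Name(\star)&\leftarrow{}, &
 \Open(y,z)&\leftarrow\Name(z),\Move(y,w),\neg\Le(w,z),\\
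 \Name(x)&\leftarrow\Out(x,z), &
 \Out(x,z)&\leftarrow\Name(z),\Move(x,y),\neg\Open(y,z),\\
 && \Le(x,y)&\leftarrow\Out(x,z),\Pos(y),\neg\Le(y,z).
\end{aligned}
\]
A won position $z$ serves as the name of the round in which it is found. The atom $\Le(x,z)$ says that $x$ is found no later than $z$, and $\Open(y,z)$ says that $y$ is not yet known to be lost after that round. The names other than $\star$ are the won positions. The program records the status of each position once per round and has arity $2k$.
\end{example}

A lower bound must exclude every other way of keeping these records. A program might name a round with fewer coordinates, reuse the coordinates of the position being checked, or check only a few positions in each round. We defeat all such methods by choosing the game while the program runs.

\medskip
\noindent\textbf{Our contributions.} All results concern finite databases without a built-in order and hold for every $k\geq1$. The lower bounds use input relations of arity up to $2k$.
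\begin{enumerate}
\item \textbf{Translations of arity $2k$.} For a program of arity $k$, we construct a total program and an inflationary program of arity at most $2k$ that compute its true, false, and undefined atoms. We also translate inflationary programs of arity $k$ into total programs of arity at most $2k$ (Section~\ref{sec:upper}, Theorem~\ref{thm:upper}).

\item \textbf{Recognizing undefined answers.} Consider a program that negates only intensional predicates of arity less than $2k$. We construct a game with draws and a game without draws such that every determinate Boolean answer on the first persists in the second. The same holds for the answers at a drawn position, which becomes won or lost. Thus total programs for~\eqref{eq:win}, and draw-free game normal forms, require arity $2k$ (Section~\ref{sec:lower}, Theorem~\ref{thm:wfs} and Corollary~\ref{cor:wfs}).

\item \textbf{From well-founded to inflationary programs.} No inflationary program of arity less than $2k$ computes the won positions of~\eqref{eq:win} (Section~\ref{sec:lower}, Theorem~\ref{thm:inf}).

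\item \textbf{From inflationary to least fixed points.} We give an inflationary program of arity $k$ that has no equivalent of arity less than $2k$ under WFS, or in least fixed-point logic without first-order parameters. Together, our bounds determine the exact cost of four translations (Section~\ref{sec:lfp}, Theorem~\ref{thm:lfp} and Corollary~\ref{cor:exact}).
\end{enumerate}

\section*{Related Work}
Van Gelder relates WFS to fixed-point logic through the alternating fixpoint~\cite{vg}. The inflationary semantics is due to Abiteboul and Vianu and to Kolaitis and Papadimitriou~\cite{av,kp}. Kolaitis shows that stratified programs do not express all game queries~\cite{kolaitis}. Flum, Kubierschky, and Lud\"ascher answer a question of Abiteboul, Hull, and Vianu~\cite{ahv} by showing that total programs do~\cite{fkl97,fkl00}. They reduce programs to games and games to draw-free games. Their theorem is the closest predecessor of ours. Thapa refines their normal form so that it preserves three-valued answers and minimum contingencies under updates~\cite{thapa}.

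Our upper bounds adapt known techniques. Naming the stages of an induction by the tuples they add goes back to Moschovakis~\cite{moschovakis}. It underlies Immerman's normal form~\cite{immerman} and the equivalence of inflationary and least fixed-point logic, proved by Gurevich and Shelah on finite structures and by Kreutzer in general~\cite{gs,kreutzer}. Timestamps and delayed copies are standard in inflationary programming~\cite{av,ahv}. We give the constructions to establish the exact arity for Datalog rules.

The main contribution is the lower bounds. Grohe proves that the arity hierarchies of fixed-point logics are strict, already on graphs~\cite{grohe}. His separating queries use transitive closure, which has the same arity under all three semantics considered here, so they do not measure the cost of changing the semantics. Monadic inflationary inductions are known to define nonregular properties~\cite{dgk}, which is the phenomenon behind Theorem~\ref{thm:lfp} for $k=1$. We know of no earlier proof that any of these translations must double the arity for every $k$. Our proofs use extension axioms in the manner of Fagin~\cite{fagin}. Section~\ref{sec:lfp} also uses the composition theorem for monadic second-order logic~\cite{makowsky}.

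\section{Preliminaries}\label{sec:prelim}
\paragraph*{Programs and Arity.}
A program is a finite set of rules $H\leftarrow B_1,\ldots,B_m,\neg C_1,\ldots,\neg C_l$ with an intensional head. Rules are safe, meaning that each variable occurs in a positive body atom. They may contain constants. The lower bounds also allow equalities and inequalities in bodies, which we treat as extensional literals. A database is a finite set of extensional facts. We write $[n]=\{1,\ldots,n\}$.

\begin{definition}
The \emph{arity} of a program is the largest arity of its intensional predicates. Its \emph{negation arity} is the largest arity of an intensional predicate that occurs in a negative literal, or zero if there is none.
\end{definition}
Neither measure restricts the number of rules or variables. We obtain the ground program $\Pi_D$ by instantiating $\Pi$ over the constants of $\Pi$ and the database $D$, discarding the instances with a false extensional literal, and deleting the remaining extensional literals.

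\paragraph*{Well-Founded Semantics.}
Let $P$ be a finite ground program and $X$ a set of atoms. Delete the rules that negate an atom of $X$ and the negative literals of all other rules. The least model of the result is $g_P(X)$. The map $g_P$ reverses inclusions. Put
\begin{equation}\label{eq:alt}
 K_0=\varnothing,\qquad K_{i+1}=g_P(g_P(K_i)),\qquad T_P=\bigcup\nolimits_i K_i .
\end{equation}
The sequence increases, and $T_P=g_P(g_P(T_P))$. An atom is \emph{true} if it belongs to $T_P$, \emph{false} if it lies outside $g_P(T_P)$, and \emph{undefined} otherwise~\cite{vg}. True and false are the \emph{determinate} values. We use two standard properties of this model~\cite{vgrs}.
\begin{itemize}
\item[(W1)] The head of a rule with a true body is true.
\item[(W2)] If every rule with head in a set $S$ has a false body literal or a positive body atom in $S$, then all atoms of $S$ are false.
\end{itemize}
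A program is \emph{total} if no atom is undefined on any database. Under WFS, a predicate \emph{computes} the relation formed by its true atoms.

\paragraph*{Inflationary Semantics.}
Let $J_0=\varnothing$. The set $J_{i+1}$ consists of $J_i$ and the heads of the rules whose positive body atoms lie in $J_i$ and whose negated atoms lie outside $J_i$. Under the inflationary semantics, a predicate computes the relation formed by its atoms in $\bigcup_iJ_i$.

\paragraph*{Games.}
A \emph{$k$-ary game} is a database over the $2k$-ary predicate $\Move$. Its positions are the $k$-tuples. Retrograde analysis repeatedly declares a position \emph{won} if it has a lost successor and \emph{lost} if all its successors are won. The remaining positions are \emph{drawn}. These three classes give the true, false, and undefined atoms of $\Pi_k$~\cite{fkl00}. A game without drawn positions is \emph{draw-free}.

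\section{Translations of Arity \texorpdfstring{$2k$}{2k}}\label{sec:upper}
Both semantics iterate an operator that a stratified program can evaluate. Let $Q$ be a stratified program in which some extensional predicates are designated as \emph{state predicates}. For each state predicate $R$, let $Q$ contain a rule $R^+(\bar x)\leftarrow R(\bar x)$. For a database $D$ over the other extensional predicates, put
\[
 X_0=\varnothing,\qquad
 X_{i+1}=\{R(\bar a)\mid Q\text{ derives }R^+(\bar a)\text{ from }D\cup X_i\},\qquad
 X_\infty=\bigcup\nolimits_iX_i .
\]

\begin{lemma}\label{lem:iterate}
Let $k\geq1$. If the state predicates and the intensional predicates of $Q$ have arity at most $k$, then a total program and an inflationary program, each of arity at most $2k$, compute from $D$ the model of $Q$ on $D\cup X_\infty$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\Pi$ have arity at most $k$, where $k\geq1$.
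\begin{enumerate}
\item A total program and an inflationary program, each of arity at most $2k$, compute the true, the false, and the undefined atoms of $\Pi$ over the constants of $\Pi$ and the database.
\item A total program of arity at most $2k$ computes the result of $\Pi$ under the inflationary semantics.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
For the lemma, run one copy of $Q$ for each atom that names a stage. This adds at most $k$ arguments to each predicate. The rule for $\Le$ in Example~\ref{ex:total} determines the input of each copy before the later copies are evaluated. For the theorem, let $Q$ evaluate one step of~\eqref{eq:alt} or one inflationary step. Appendix~\ref{app:upper} gives both proofs.
\end{proof}

\section{Games with Delayed Resolution}\label{sec:games}
Fix $k,n\geq1$. Our games have $n^k$ blocks of positions that wait for a common clock. In each round, some positions of one block become lost, and this advances the clock. A tuple with fewer than $2k$ entries cannot contain both a block position and a clock position.

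\paragraph*{Positions and Moves.}
Each element has a \emph{sort} $(i,a)\in[k]\times\{0,\ldots,n\}$. Consider a $k$-tuple whose $i$th entry has sort $(i,a_i)$ for every $i$. It is a \emph{clock tuple} if all $a_i$ are zero. It is a \emph{block tuple}, in the \emph{block} $(a_1,\ldots,a_k)\in[n]^k$, if no $a_i$ is zero. A clock tuple and a block tuple together have $2k$ distinct entries.

A \emph{schedule} is a sequence $(p_1,\ldots,p_t)$ of distinct blocks that is declared either \emph{open} or, if $t\geq1$, \emph{closed}. For an open schedule $\sigma$ and a block $p$ not in $\sigma$, we write $\sigma p$ for the open schedule obtained by appending $p$, and $\overline{\sigma p}$ for its closed version.

\begin{definition}\label{def:config}
Let $\tau=(p_1,\ldots,p_t)$ be a schedule. A \emph{$\tau$-configuration} is a finite set of sorted elements with a label $\lambda$ for each clock or block tuple and a set of moves, subject to the following conditions.
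\begin{enumerate}
\item A clock tuple has a label in $[t]$ or, if $\tau$ is open, the label $\infty$.
\item A block tuple has the label $\infty$ or, if it lies in the block $p_i$, the label $i$.
\item Each move joins a block tuple $u$ and a clock tuple $v$, and
\begin{equation}\label{eq:allowed}
\begin{aligned}
 u\to v&\quad\text{requires}\quad\lambda(v)<\lambda(u)\ \text{ or }\ \lambda(u)=\infty,\\
 v\to u&\quad\text{requires}\quad\lambda(v)\leq\lambda(u).
\end{aligned}
\end{equation}
\end{enumerate}
\end{definition}
A move allowed by~\eqref{eq:allowed} need not be present. Every subset of a configuration induces a configuration. An \emph{embedding} is an injection that preserves sorts, labels, moves, and the absence of moves. A $\tau$-configuration $G$ is \emph{$w$-saturated} if, for every $\tau$-configuration $C$ with at most $w$ elements, every embedding of an induced part of $C$ into $G$ extends to $C$. The induced part may be empty. We regard $G$ as a game by keeping only its moves.

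\begin{lemma}\label{lem:saturated}
For every schedule $\tau$ and every $w\geq2k$, there is a finite $w$-saturated $\tau$-configuration $G_\tau$. Every element of $G_\tau$ occurs in a move. Its clock tuples with finite labels are won, and its block tuples with finite labels are lost. If $\tau$ is open, the tuples labelled $\infty$ are drawn. If $\tau$ is closed, all block tuples are lost and $G_\tau$ is draw-free.
\end{lemma}

\paragraph*{Programs on Types.}
Fix a program $\Pi$ over $\Move$. Choose $w\geq2k$ at least as large as its arity and the number of variables in each rule. The constants of $\Pi$ are different from all sorted elements.

Consider an intensional atom whose arguments are constants of $\Pi$ or elements of a $\tau$-configuration. Its \emph{$\tau$-type} records the predicate, the constants and equalities among the arguments, and the sorts, labels, and moves induced on the other arguments. We write $\tp$ for the map from atoms to types. There are finitely many $\tau$-types.

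The ground program $P_\tau$ has the $\tau$-types as its atoms. To obtain its rules, take any rule of $\Pi$, any $\tau$-configuration, and any assignment of elements or constants that satisfies the extensional literals. Delete these literals and replace each intensional atom by its type. We write $g_\tau$, $T_\tau$, and $J_i^\tau$ for the objects of Section~\ref{sec:prelim} associated with $P_\tau$.

\begin{lemma}\label{lem:types}
Under either semantics, each atom of $\Pi$ on $G_\tau$ has the same value as its type in $P_\tau$.
\end{lemma}

\paragraph*{Extending a Schedule.}
Let $\sigma$ be an open schedule of length $t$. An open or closed schedule $\tau$ \emph{extends} $\sigma$ if the sequence of $\sigma$ is a prefix of that of $\tau$. The \emph{coarsening} $\pi$ replaces every label greater than $t$ by $\infty$. It preserves~\eqref{eq:allowed}, so it maps $\tau$-configurations to $\sigma$-configurations and $\tau$-types to $\sigma$-types. Coarsenings compose. A $\tau$-type $A'$ with $\pi(A')=A$ is a \emph{$\tau$-lift} of $A$.

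A $\tau$-configuration or $\tau$-type is \emph{good} for $\sigma$ if it satisfies at least one of the following conditions.
\begin{itemize}
\item[(G1)] All clock tuples have labels at most $t+1$, and no block tuple has the label $t+1$.
\item[(G2)] No block tuple has a finite label greater than $t$.
\end{itemize}
A type is \emph{small} if its predicate has arity less than $2k$. It \emph{touches} a block if its arguments include all entries of a tuple in that block. Otherwise it \emph{avoids} the block.

\begin{lemma}\label{lem:lift}
Let $\sigma$ be open, let $\tau$ extend $\sigma p$, and let $\pi$ be the coarsening to $\sigma$.
\begin{enumerate}
\item The coarsening of a rule of $P_\tau$ is a rule of $P_\sigma$.
\item Let $A'$ be a good $\tau$-lift of the head of a rule of $P_\sigma$. Then this rule is the coarsening of a rule of $P_\tau$ that has head $A'$ and only good types in its body.
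\item Every $\tau$-lift of a small $\sigma$-type that avoids $p$ is good.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
To lift a rule, relabel the tuples that have label $\infty$ and are not contained in its head. Clock tuples receive $t+1$, and block tuples keep $\infty$. Either (G1) or (G2) keeps all moves allowed. A small type contains no clock tuple or no block tuple, which gives the third assertion. Appendix~\ref{app:games} proves the three lemmas of this section.
\end{proof}

\section{Lower Bounds for the Win--Move Query}\label{sec:lower}
We follow the evaluation of $P_\sigma$ one type at a time. Just before the new types touch every unscheduled block, we append an untouched block to the schedule. Lemma~\ref{lem:lift} preserves the conclusions reached so far. The next lemma shows that a program eventually runs out of small types with which to touch the blocks.

\begin{lemma}\label{lem:schedule}
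For every $k$ and $\Pi$ there is an $n$ with the following property. Suppose that, for each open schedule $\sigma$, some sets of small $\sigma$-types are declared \emph{secure} for $\sigma$, and that:
\begin{enumerate}
\item The empty set is secure for the empty schedule.
\item Each set $K$ that is secure for $\sigma$ has a list $A_1,\ldots,A_m$ of distinct small $\sigma$-types outside $K$. Whenever $0\leq j\leq m$ and $A_1,\ldots,A_j$ avoid a block $p$ not in $\sigma$, the set of $\sigma p$-lifts of $K\cup\{A_1,\ldots,A_j\}$ is secure for $\sigma p$.
\end{enumerate}
Then, for some $\sigma$ and some $K$ secure for $\sigma$, the entire list of $K$ avoids a block that is not in $\sigma$.
\end{lemma}
\begin{proof}[Proof sketch]
Otherwise we can extend the schedule $n^k/2$ times, and each extension secures $\Omega(n^k)$ further types that touch a block. For any schedule, only $O(n^{2k-1})$ small types touch a block (Appendix~\ref{app:lower}).
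\end{proof}

\begin{theorem}\label{thm:wfs}
Let $\Pi$ be a program over $\Move$ with negation arity less than $2k$. There are a $k$-ary game $G$ with drawn positions $a,b$ and a draw-free $k$-ary game $H$ with a won position $a'$ and a lost position $b'$ such that the following holds under WFS. Let $R$ and $q$ be intensional predicates of arities $k$ and $0$. If $R(a)$, $R(b)$, or $q$ has a determinate value on $G$, then $R(a')$, $R(b')$, or $q$, respectively, has the same value on $H$.
\end{theorem}
\begin{proof}[Proof sketch]
Declare a set secure if all its lifts are true under every extension of the schedule. List the remaining true small types in order of derivation. Lemmas~\ref{lem:lift} and~\ref{lem:schedule} give $\sigma$ and $p$ such that all true small types of $P_\sigma$ stay true under $\overline{\sigma p}$. All negated types are small, so the false types stay false. Take $G=G_\sigma$ and $H=G_{\overline{\sigma p}}$ (Appendix~\ref{app:lower}).
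\end{proof}

\begin{corollary}\label{cor:wfs}
Under WFS, a program has negation arity at least $2k$ if it does any of the following on all $k$-ary games.
\begin{enumerate}
\item It is total and computes the won positions, or it is total and computes the lost positions.
\item It computes the drawn positions.
\item It makes a nullary atom true exactly when the game has a drawn position.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that the negation arity is smaller, and apply Theorem~\ref{thm:wfs} to the answer predicate. In the first case, $R(a)$ and $R(b)$ are false on $G$, so both $R(a')$ and $R(b')$ are false on $H$. In the second case, $R(a)$ is true on $G$, so $R$ holds at the won position $a'$. In the third case, $q$ is true on $G$ and hence on the draw-free game $H$. Each conclusion contradicts the specification.
\end{proof}

In the total game normal form of~\cite{fkl00}, the only negated intensional predicate is the win predicate. By Corollary~\ref{cor:wfs}, the positions of every such normal form for $\Pi_k$ have at least $2k$ components. This remains so if the moves may be defined by recursive rules that negate only input relations.

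\begin{theorem}\label{thm:inf}
Let $\Pi$ be a program over $\Move$ of arity less than $2k$. The conclusion of Theorem~\ref{thm:wfs} also holds under the inflationary semantics. In particular, $\Pi$ computes neither the won, nor the lost, nor the drawn positions of all $k$-ary games.
\end{theorem}
\begin{proof}[Proof sketch]
Inflationary evaluation depends on the step at which an atom appears. We therefore let a secure set consist of a complete stage, preserved exactly under all extensions, and a part of the next stage. Lemma~\ref{lem:schedule} then preserves the final result (Appendix~\ref{app:lower}).
\end{proof}

\section{Inflationary versus Least Fixed Points}\label{sec:lfp}
For the converse translation, take $k$-ary input predicates $\First_1,\First_2,\Last$ and a $2k$-ary input predicate $\Next$. Let $d_i$ be the length of a shortest $\Next$-path from $\First_i$ to $\Last$, with $d_i=\infty$ if there is none. Consider the following rules, for $i\in\{1,2\}$.
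\begin{equation}\label{eq:race}
\begin{aligned}
 R_i(\bar x)&\leftarrow\First_i(\bar x), &\qquad
 \Hit_i&\leftarrow R_i(\bar x),\Last(\bar x),\\
 R_i(\bar y)&\leftarrow R_i(\bar x),\Next(\bar x,\bar y), &
 q&\leftarrow\Hit_1,\neg\Hit_2 .
\end{aligned}
\end{equation}
Under the inflationary semantics, $\Hit_i$ appears at step $d_i+2$. This program of arity $k$ therefore derives $q$ exactly when $d_1<d_2$.

Least fixed-point logic extends first-order logic by least fixed points of simultaneous positive inductions $X_i(\bar x_i)\leftarrow\psi_i$. A formula is \emph{parameter-free} if each body $\psi_i$ has no free first-order variables other than $\bar x_i$. Fixed points may be negated and nested, and a body may refer to the relation variables of enclosing inductions.

\begin{theorem}\label{thm:lfp}
No parameter-free sentence of least fixed-point logic whose relation variables have arity less than $2k$ defines the query $d_1<d_2$ on finite databases. No program of arity less than $2k$ computes this query under WFS.
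\end{theorem}
\begin{proof}[Proof sketch]
Place the two paths in disjoint components, and let the distance along each path be a random label of the $k$-element subsets. A tuple of length less than $2k$ sees labels in at most one component. The sentence therefore translates into monadic second-order logic over the disjoint union of two structures of types. By the composition theorem, it cannot compare the two lengths (Appendix~\ref{app:lfp}).
\end{proof}

\begin{corollary}\label{cor:exact}
Let $k\geq1$. In each row of the table, $2k$ is the least $r$ such that every query computed by a source program of arity at most $k$ is computed, on all finite unordered databases, by a target program of arity at most $r$.
\begin{center}\upshape
\begin{tabular}{|l|l|l|}
\hline
Source & Target & Lower bound\\ \hline
Well-founded & Total well-founded & Corollary~\ref{cor:wfs}\\
Well-founded & Inflationary & Theorem~\ref{thm:inf}\\
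Inflationary & Well-founded & Theorem~\ref{thm:lfp}\\
Inflationary & Total well-founded & Theorem~\ref{thm:lfp}\\ \hline
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
The table lists the lower bounds. Theorem~\ref{thm:upper} gives all four upper bounds.
\end{proof}

\section{Conclusion and Outlook}
Well-founded, total, and inflationary Datalog express the same queries on finite databases, but the four translations of Corollary~\ref{cor:exact} double the arity in the worst case. Comparing stages is thus an optimal general method for removing undefined answers on unordered databases. A single rule of arity $k$ can leave an answer undefined, while a program that reports this fact must negate a predicate of arity $2k$.

We leave two questions open. First, our lower bounds use unordered inputs whose arity grows with $k$. What is the exact cost on ordered databases, or on graphs? Second, Theorem~\ref{thm:wfs} uses the existential form of Datalog rule bodies. With first-order bodies, the won positions form a positive induction of arity $k$. Does a positive induction with first-order bodies for their complement, as provided by Immerman's theorem~\cite{immerman}, also require arity $2k$?

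\appendix
\section*{Appendix}

\section{Translations of Arity \texorpdfstring{$2k$}{2k}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:iterate}]\leavevmode
\begin{enumerate}
\item \emph{Notation.} A unary predicate $\Dom$ collects the constants of the program and the database in one step. To each rule below we add $\Dom(v)$ for each of its variables $v$, so all rules are safe.

The letters $x,y$ range over state atoms. The letter $z$ ranges over \emph{names}, which are the state atoms and one further nullary symbol $\star$. A predicate with a name as an argument abbreviates a family of predicates, one for each possible predicate symbol of the name, that take the at most $k$ arguments of the name. The rank of $x$ is $\rho(x)=\min\{i\mid x\in X_i\}$, which may be $\infty$, and $\rho(\star)=0$. If some name has finite rank $i\geq1$, then some name has rank $i-1$, because the sequence $(X_i)$ is constant after its first repetition.

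The copy $Q[z]$ is obtained from $Q$ by replacing each intensional atom $A$ by an atom $A[z]$ with the additional argument $z$, and each state atom $x$ by $\Le(x,z)$. We write $\Out(x,z)$ for $x^+[z]$. No rule will have a head $\Le(x,\star)$. All predicates in both constructions have arity at most $2k$.

\item \emph{The total program.} Take the copies $Q[z]$, the fact $\Name(\star)$, and the rules
\[
 \Name(x)\leftarrow\Name(z),\Out(x,z),\qquad
 \Le(x,y)\leftarrow\Name(z),\Out(x,z),\neg\Le(y,z).
\]
If all atoms $\Le(\cdot,z)$ are determinate, then the atoms of $Q[z]$ have their stratified values for this input. This follows from (W1) and (W2), applied to one stratum at a time.

We prove by induction on $i$ that, for every name $z$ of finite rank $i$, the atom $\Name(z)$ is true, and $\Le(x,z)$ is true for $x\in X_i$ and false otherwise. It follows that $\Out(x,z)$ is true for $x\in X_{i+1}$ and false otherwise. The case $i=0$ is immediate. Let $y$ have rank $i\geq1$, and choose a name $z_0$ of rank $i-1$. The rule instances with $z=z_0$ make $\Name(y)$ true and show that
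\begin{equation}\label{eq:early}
 \Le(x,y')\text{ is true whenever }x\in X_i\text{ and }\rho(y')\geq i .
\end{equation}
Now let $x\notin X_i$, and consider a rule instance with head $\Le(x,y)$. If $\rho(z)<i$, then $\Out(x,z)$ is false by induction. If $\rho(z)\geq i$, then $\Le(y,z)$ is true by~\eqref{eq:early}. In both cases the body is false, so $\Le(x,y)$ is false. This completes the induction.

Let $\rho(x)=\infty$. A rule for $\Name(x)$ has a false atom $\Out(x,z)$ if $z$ has finite rank. Otherwise it has a positive atom $\Name(z)$ with $\rho(z)=\infty$. By (W2), $\Name(x)$ is false for all $x$ of infinite rank. Let $\rho(y)=\infty$. If $x$ has finite rank, then $\Le(x,y)$ is true by~\eqref{eq:early}. Otherwise each rule for $\Le(x,y)$ has a false atom $\Name(z)$ or $\Out(x,z)$. Thus all atoms of $\Le$ are determinate, and so are all atoms of all copies. Finally, add one copy of $Q$ that reads $\Name(x)$ in place of each state atom $x$. It computes the required model, and the program is total.

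\item \emph{The inflationary program.} Add to $Q$ a nullary predicate $\More$ with the rules $\More\leftarrow R^+(\bar x),\neg R(\bar x)$ for all state predicates $R$. Let the strata be $1,\ldots,s$. In $Q[z]$, add $\Go_j(z)$ to the body of each rule of stratum $j$. Let $A$ and $B$ range over $\Go_j(z)$ and the atoms of stratum $j$ in $Q[z]$. Add
\[
 A'\leftarrow A,\qquad A''\leftarrow A',\qquad
 \Later_A\leftarrow A',B,\neg B',\qquad
 \Go_{j+1}(z)\leftarrow A'',\neg\Later_A ,
\]
where $A'$, $A''$, and $\Later_A$ have fresh predicates and the arguments of $A$.

Suppose that $\Go_j(z)$ appears at step $m$, when the inputs of stratum $j$ are final. The stratum gains atoms at consecutive steps $m+1,\ldots,e$ and is then complete, where possibly $e=m$. If $A$ appears at a step $l<e$, then $\Later_A$ and $A''$ both appear at step $l+2$. If $A$ appears at step $e$, then $\Later_A$ never appears. Hence $\Go_{j+1}(z)$ appears at step $e+3$, after the stratum is complete.

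Add the fact $\Go_1(\star)$ and the rules
\[
\begin{aligned}
 \Go_1(y)&\leftarrow\Go_{s+1}(z),\Out(y,z),\neg\Le(y,z),\\
 \Le(x,y)&\leftarrow\Go_{s+1}(z),\Out(y,z),\neg\Le(y,z),\Out(x,z).
\end{aligned}
\]
By induction on the steps, every started copy $Q[z]$ has a name of finite rank and has input exactly $X_{\rho(z)}$ from its start onwards. Indeed, a finished copy satisfies the first body exactly when $\rho(y)=\rho(z)+1$. It then supplies precisely $X_{\rho(y)}$ to $Q[y]$, in the same step in which it derives $\Go_1(y)$. Every copy of finite rank is therefore started and finished. Such a copy lacks $\More[z]$ exactly when $X_{\rho(z)}=X_\infty$. The rules $A\leftarrow\Go_{s+1}(z),\neg\More[z],A[z]$, for the intensional atoms $A$ of $Q$, give the required output.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In both cases the state predicates are the intensional predicates of $\Pi$, and $Q$ contains the rules $R^+(\bar x)\leftarrow R(\bar x)$.

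For the first assertion, $Q$ also contains two versions of each rule of $\Pi$. In the first version, the head and the positive intensional atoms receive the superscript $\mathsf p$, while negated intensional atoms refer to the state. In the second version, the head and the positive intensional atoms receive the superscript $\mathsf t$, and negated intensional atoms receive $\mathsf p$. On a state $X$, the two versions compute $g_{\Pi_D}(X)$ and $g_{\Pi_D}(g_{\Pi_D}(X))$. With the rules $R^+(\bar x)\leftarrow R^{\mathsf t}(\bar x)$, we obtain $X_i=K_i$. At $X_\infty$, the true atoms are given by $R^{\mathsf t}$, the false atoms by the complement of $R^{\mathsf p}$, and the undefined atoms by $R^{\mathsf p}\setminus R^{\mathsf t}$. One further stratum computes the last two relations.

For the second assertion, $Q$ instead contains each rule of $\Pi$ with its head predicate $R$ replaced by $R^+$. Then $X_i=J_i$. Lemma~\ref{lem:iterate} gives both assertions.
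\end{proof}

\section{Games with Delayed Resolution}\label{app:games}
\begin{proof}[Proof of Lemma~\ref{lem:saturated}]\leavevmode
\begin{enumerate}
\item \emph{Existence.} Take $M$ elements of each sort. Give each clock or block tuple a uniformly random permitted label. Toss a fair coin for each ordered pair of a block tuple and a clock tuple, in either order. Include the corresponding move if the coin shows heads and~\eqref{eq:allowed} allows it. All choices are independent.

Fix a set $S$ of fewer than $w$ elements, condition on the configuration induced on $S$, and fix an extension of this configuration by one element. Each element $e\notin S$ of the required sort realizes the extension with probability at least some $\varepsilon>0$ that does not depend on $M$. These events are independent for distinct $e$, since each concerns only choices within $S\cup\{e\}$ that involve $e$. There are $O(M^w)$ sets $S$ and boundedly many extensions of each. The probability that some extension is unrealized is thus $O(M^w(1-\varepsilon)^{M-w})$, which is less than one for large $M$. Adding elements one at a time gives saturation.

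\item \emph{Available moves.} A block tuple, a clock tuple, and one allowed move between them form a configuration with $2k\leq w$ elements. By saturation, each tuple has moves to and from tuples with every permitted label allowed by~\eqref{eq:allowed}. Since a block tuple labelled $\infty$ may move to any clock tuple, saturation also places every element in a move.

\item \emph{Values.} We use induction on a finite label $i$. A block tuple labelled $i$ moves only to clock tuples with smaller labels. These are won, so it is lost. A clock tuple labelled $i$ has a move to a block tuple labelled $i$, so it is won.

If $\tau$ is closed, all clock tuples are won, and hence all block tuples are lost. The remaining $k$-tuples have no moves and are lost. If $\tau$ is open, let $Z$ be the set of tuples labelled $\infty$. Each member of $Z$ has a successor in $Z$, and each of its successors outside $Z$ is a won clock tuple. The first member of $Z$ to be decided by retrograde analysis would need a successor in $Z$ that was decided earlier. Thus all members of $Z$ are drawn.\qedhere
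\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
Let $P$ be the ground program of $\Pi$ on $G_\tau$. Replacing atoms by types maps each rule of $P$ to a rule of $P_\tau$. Conversely, let $A$ be a ground atom, and consider a rule of $P_\tau$ with head $\tp(A)$. It arises from an assignment into a configuration $C$, which we may restrict to the at most $w$ elements used. Equality of the types gives an embedding of the elements of the head into $G_\tau$ that maps the head to $A$. By saturation, it extends to $C$. The image of the assignment satisfies the same extensional literals. It gives a rule of $P$ with head $A$ and the prescribed body types.

Induction on derivations in the two reducts now gives
\[
 g_P(\tp^{-1}(X))=\tp^{-1}(g_\tau(X))
\]
for every set $X$ of types. In the same way, an inflationary step commutes with $\tp^{-1}$. Both evaluations start from the empty set, so all their stages correspond.
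\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $t$ be the length of $\sigma$.
\begin{enumerate}
\item Coarsening changes no element and no move. An assignment therefore satisfies the same extensional literals before and after coarsening.

\item Let the rule arise from an assignment into a $\sigma$-configuration $C$, and let $C_0$ be the part induced by its head. Relabel the tuples contained in $C_0$ as prescribed by $A'$. Give the label $t+1$ to every other clock tuple labelled $\infty$, and leave all remaining labels unchanged. Call the result $C'$. Every label of $C'$ is permitted by $\tau$, and $\pi(C')=C$. If $A'$ satisfies (G1), then so does $C'$, and likewise for (G2).

We check~\eqref{eq:allowed} for a move between a block tuple $u$ and a clock tuple $v$. If both have finite labels in $C$, nothing has changed. If $u$ has a finite label in $C$ and $v$ does not, then $C$ has no move between them. If $v$ has a finite label in $C$ and $u$ does not, then $\lambda(v)\leq t<\lambda(u)$ in $C'$. Suppose finally that both have label $\infty$ in $C$. Under (G1), we have $\lambda(v)=t+1<\lambda(u)$ in $C'$. Under (G2), we have $\lambda(u)=\infty$ in $C'$. In each of the last three situations, moves in both directions are allowed.

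Thus $C'$ is a $\tau$-configuration, and the same assignment gives the required rule. Its body types are good because (G1) and (G2) pass to induced parts.

\item A small type has fewer than $2k$ arguments, so it contains no clock tuple or no block tuple. In the first case, its lifts satisfy (G1), because a block tuple with label $t+1$ would lie in $p$. In the second case, they satisfy (G2).\qedhere
\end{enumerate}
\end{proof}

\section{Lower Bounds for the Win--Move Query}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:schedule}]\leavevmode
\begin{enumerate}
\item \emph{Counting types.} Call a small type a \emph{block type} if it touches a block. A block tuple is determined by its set of entries. A small type therefore contains at most $c=4^k$ block tuples and touches at most $c$ blocks. A block type contains no clock tuple and hence no move. It is determined by its predicate, the equalities among its at most $2k-1$ arguments, a constant or one of the $k(n+1)$ sorts for each argument, and the labels of its block tuples. Each block occurs at most once in a schedule, so each block tuple has at most two permitted labels. For every schedule there are consequently at most $Cn^{2k-1}$ block types, where $C$ depends only on $k$ and $\Pi$. Choose an even $n$ such that
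\begin{equation}\label{eq:count}
 \frac{n^k}{2}\Bigl(\frac{n^k}{2c}-1\Bigr)>Cn^{2k-1}.
\end{equation}

\item \emph{One round.} Suppose that the conclusion fails. Let $\sigma$ have length less than $n^k/2$, and let $K$ be secure for $\sigma$. The list of $K$ touches every block that is not in $\sigma$. Let $j\geq1$ be least such that $A_1,\ldots,A_j$ together touch all these blocks. There are more than $n^k/2$ of them, so $A_1,\ldots,A_{j-1}$ include at least $n^k/(2c)-1$ block types. By minimality of $j$, they avoid some block $p$ that is not in $\sigma$.

The set $K'$ of $\sigma p$-lifts of $K\cup\{A_1,\ldots,A_{j-1}\}$ is secure for $\sigma p$. Every $\sigma$-type is a $\sigma p$-lift of itself, since $\sigma p$ is open. Hence $K'$ contains at least $n^k/(2c)-1$ more block types than $K$.

\item \emph{Iteration.} Start with the empty schedule and the empty set, and perform $n^k/2$ rounds. By~\eqref{eq:count}, the resulting set contains more than $Cn^{2k-1}$ block types. This contradicts the first step.\qedhere
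\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wfs}]
Choose $n$ by Lemma~\ref{lem:schedule}. By assumption, every type negated in a program $P_\tau$ is small. Thus $g_\tau(X)$ depends only on the small types in $X$.
\begin{enumerate}
\item \emph{Reducts.} Let $\tau$ extend $\sigma p$, and let $\pi$ be the coarsening to $\sigma$. For a set $X$ of $\sigma$-types and a set $X'$ of $\tau$-types, we claim that
\begin{align}
 \pi^{-1}(X)\subseteq X'&\ \Longrightarrow\ g_\tau(X')\subseteq\pi^{-1}(g_\sigma(X)),\label{eq:down}\\
 X'\subseteq\pi^{-1}(X)&\ \Longrightarrow\ g_\tau(X')\text{ contains every good lift of each type in }g_\sigma(X).\label{eq:up}
\end{align}
For~\eqref{eq:down}, a rule of $P_\tau$ that negates no member of $X'$ coarsens to a rule of $P_\sigma$ that negates no member of $X$, by Lemma~\ref{lem:lift}(1). Induction on a derivation in the reduct of $P_\tau$ proves the inclusion.

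For~\eqref{eq:up}, use induction on a derivation in the reduct of $P_\sigma$. Given a good lift of the derived type, lift the last rule by Lemma~\ref{lem:lift}(2). The negated types of the lifted rule coarsen to types outside $X$, so they lie outside $X'$. Its positive body types are good lifts of types derived earlier, so they lie in $g_\tau(X')$. Hence its head lies in $g_\tau(X')$.

\item \emph{Secure sets.} Declare a set $K$ of small $\sigma$-types secure for $\sigma$ if $\pi^{-1}(K)\subseteq T_\tau$ for every $\tau$ extending $\sigma$. The empty set is secure. For a secure $K$, list the small types of $T_\sigma\setminus K$ as $A_1,\ldots,A_m$ in order of first appearance in~\eqref{eq:alt}, breaking ties arbitrarily. Put $L_j=K\cup\{A_1,\ldots,A_j\}$. If $A_j$ first appears in $K_{i+1}$, then $L_{j-1}$ contains all small types of $K_i$. Monotonicity of $g_\sigma\circ g_\sigma$ gives
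\begin{equation}\label{eq:step}
 A_j\in g_\sigma(g_\sigma(L_{j-1})).
\end{equation}

Suppose that $A_1,\ldots,A_j$ avoid a block $p$ not in $\sigma$, and let $\tau$ extend $\sigma p$. We prove by induction on $j$ that
\begin{equation}\label{eq:persist}
 \pi^{-1}(L_j)\subseteq T_\tau .
\end{equation}
For $j=0$, this is the security of $K$. For $j\geq1$, the induction hypothesis and~\eqref{eq:down} give $g_\tau(T_\tau)\subseteq\pi^{-1}(g_\sigma(L_{j-1}))$. All lifts of $A_j$ are good by Lemma~\ref{lem:lift}(3). By~\eqref{eq:up} and~\eqref{eq:step}, they belong to $g_\tau(g_\tau(T_\tau))=T_\tau$. This proves~\eqref{eq:persist}. Since coarsenings compose, the set of $\sigma p$-lifts of $L_j$ is secure for $\sigma p$.

\item \emph{The two games.} Lemma~\ref{lem:schedule} gives $\sigma$, a secure $K$, and a block $p$ not in $\sigma$ that the entire list avoids. Put $\tau=\overline{\sigma p}$. The set $L_m$ consists of the small types of $T_\sigma$, because security implies $K\subseteq T_\sigma$. By~\eqref{eq:persist}, every lift of a true small type is true. By~\eqref{eq:down},
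\[
 g_\tau(T_\tau)\subseteq\pi^{-1}(g_\sigma(L_m))=\pi^{-1}(g_\sigma(T_\sigma)),
\]
so every lift of a false type is false.

Let $G=G_\sigma$ and $H=G_\tau$, and let $t$ be the length of $\sigma$. Choose clock tuples $a$ in $G$ and $a'$ in $H$ with labels $\infty$ and $t+1$, respectively. Choose block tuples $b$ in $G$ and $b'$ in $H$ that lie in the same block and have label $\infty$. These tuples exist by saturation, and Lemma~\ref{lem:saturated} gives the stated game values. The types of $R(a')$, $R(b')$, and $q$ are lifts of the small types of $R(a)$, $R(b)$, and $q$. Lemma~\ref{lem:types} completes the proof.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Choose $n$ by Lemma~\ref{lem:schedule}. All types are now small.
\begin{enumerate}
\item \emph{Secure sets.} Declare $K$ secure for $\sigma$ if there is an index $i$ with $J_i^\sigma\subseteq K$ such that, for every $\tau$ extending $\sigma$,
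\[
 J_i^\tau=\pi^{-1}(J_i^\sigma)\qquad\text{and}\qquad\pi^{-1}(K)\subseteq J_{i+1}^\tau .
\]
Taking $\tau=\sigma$ gives $K\subseteq J_{i+1}^\sigma$. The empty set is secure with $i=0$. For a secure $K$, list the types of $(\bigcup_lJ_l^\sigma)\setminus K$ as $A_1,\ldots,A_m$ in order of first appearance.

\item \emph{Preserving stages.} Suppose that $A_1,\ldots,A_j$ avoid a block $p$ not in $\sigma$. Put $L=K\cup\{A_1,\ldots,A_j\}$, and let $\tau$ extend $\sigma p$. We claim that every $l\geq i$ with $J_l^\sigma\subseteq L$ satisfies
\begin{gather}
 J_l^\tau=\pi^{-1}(J_l^\sigma),\label{eq:same}\\
 \pi^{-1}(L\cap J_{l+1}^\sigma)\subseteq J_{l+1}^\tau\subseteq\pi^{-1}(J_{l+1}^\sigma).\label{eq:next}
\end{gather}
First we derive~\eqref{eq:next} from~\eqref{eq:same}. By~\eqref{eq:same}, the body of a rule of $P_\tau$ holds in $J_l^\tau$ exactly when its coarsening holds in $J_l^\sigma$. Lemma~\ref{lem:lift}(1) then gives the second inclusion. For the first inclusion, let $A\in L\cap J_{l+1}^\sigma$. If $A\in K$, its lifts lie in $J_{i+1}^\tau\subseteq J_{l+1}^\tau$. If $A\in J_l^\sigma$, use~\eqref{eq:same}. Otherwise $A$ avoids $p$ and is the head of a rule whose body holds in $J_l^\sigma$. By Lemma~\ref{lem:lift}(2) and~(3), each lift of $A$ is the head of a rule whose body holds in $J_l^\tau$.

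Equation~\eqref{eq:same} holds for $l=i$ by security. If $J_{l+1}^\sigma\subseteq L$, then~\eqref{eq:next} for $l$ gives~\eqref{eq:same} for $l+1$. This proves the claim by induction.

\item \emph{Conclusion.} By the order of the list, some $l\geq i$ satisfies $J_l^\sigma\subseteq L\subseteq J_{l+1}^\sigma$. Apply the claim to $\sigma p$ and to all its extensions. Since coarsenings compose, the set of $\sigma p$-lifts of $L$ is secure for $\sigma p$ with index $l$. Lemma~\ref{lem:schedule} therefore gives a case in which the entire list avoids $p$. In that case $L$ contains every $J_l^\sigma$, and~\eqref{eq:same} holds for all $l\geq i$ with $\tau=\overline{\sigma p}$. Thus every $\tau$-type has the same final value as its coarsening. Choose the games and positions as in the proof of Theorem~\ref{thm:wfs}. Each $k$-ary predicate agrees at the drawn position $a$ and the won position $a'$, and at the drawn position $b$ and the lost position $b'$. Each nullary predicate agrees on $G$ and $H$.\qedhere
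\end{enumerate}
\end{proof}

\section{Inflationary versus Least Fixed Points}\label{app:lfp}
We use two standard facts about monadic second-order logic (MSO) over a finite relational signature~\cite{makowsky}. For each $r$, agreement on all MSO sentences of quantifier rank at most $r$ is an equivalence relation with finitely many classes. Moreover, the class of a disjoint union, with its two parts marked by unary predicates, is determined by the classes of the parts.

\begin{proof}[Proof of Theorem~\ref{thm:lfp}]
Let $\varphi$ be a parameter-free sentence whose relation variables have arity less than $2k$. Rename its bound variables apart, and let $w$ exceed both $2k$ and the number of its first-order variables.
\begin{enumerate}
\item \emph{Databases.} For $a\geq1$, consider a set whose $k$-element subsets have labels in $[a]$. The \emph{pattern} of a tuple records the equalities among its entries and the labels of the $k$-element subsets of its entries. As in the proof of Lemma~\ref{lem:saturated}, a random labelling gives a finite such set $C_a$ in which every tuple of length less than $w$ realizes every extension of its pattern by one entry. A tuple of $k$ distinct elements inherits the label of its set of entries.

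The database $D_{a,b}$ is defined on the disjoint union of a copy of $C_a$, called component~1, and a copy of $C_b$, called component~2. The relation $\First_i$ contains the tuples with label $1$ in component $i$. The relation $\Last$ contains the tuples with label $a$ in component~1 and those with label $b$ in component~2. The relation $\Next$ joins each tuple to all tuples of the same component whose label is greater by one. Any constants of $\varphi$ denote additional isolated elements. Then $d_1=a-1$ and $d_2=b-1$.

\item \emph{Invariant relations.} The \emph{shape} of a tuple records its equalities and, for each entry, its component or the constant that it equals. The \emph{description} of a tuple is $(s,\alpha,\beta)$, where $s$ is its shape and $\alpha,\beta$ are the patterns of its subtuples in the two components. For tuples of length at most $w$, every pair of patterns compatible with a shape is realized. A relation is \emph{invariant} if membership depends only on the description.

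A tuple of length less than $2k$ has fewer than $k$ entries in some component. Its pattern in that component contains no label and is determined by the shape. For each such shape $s$, fix such a component and call the other component \emph{relevant}. An invariant relation $X$ of arity less than $2k$ is then given by one set $X_s$ of patterns of the relevant component for each shape $s$. Conversely, every such family of sets defines an invariant relation.

\item \emph{Structures of patterns.} Let $M_a$ have as its universe the patterns of length at most $w$ with labels in $[a]$, including the empty pattern. Unary predicates identify the length and the equalities of a pattern. Further unary predicates identify the $k$-tuples labelled $1$, the $k$-tuples labelled $a$, and the $2k$-tuples whose second half has a label greater by one than the first half. For each map $f\colon[l']\to[l]$ with $l,l'\leq w$, a binary relation joins the pattern of $(x_1,\ldots,x_l)$ to that of $(x_{f(1)},\ldots,x_{f(l')})$. This signature is finite and does not depend on $a$.

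\item \emph{Translation.} For every subformula $\psi$ of $\varphi$ and every shape $s$ of a list of variables containing its free variables, we construct an MSO formula $\psi_s(\alpha,\beta)$ over $M_a\sqcup M_b$ that does not depend on $a$ or $b$. Whenever the free relation variables of $\psi$ are invariant and are represented by their sets $X_s$, a tuple with description $(s,\alpha,\beta)$ will satisfy $\psi$ in $D_{a,b}$ exactly when $\psi_s(\alpha,\beta)$ holds.

Equalities are decided by the shape. An input atom is false unless all its arguments lie in one appropriate component. In that case we project the pattern to its arguments and test the corresponding unary predicate. For an atom $X(\bar y)$, the shape $s$ determines the shape $s'$ of $\bar y$. We project the pattern of the relevant component of $s'$ and test membership in $X_{s'}$. Boolean connectives are unchanged.

For an existential quantifier, take the disjunction over the extensions of $s$ by the new variable. If the variable lies in a component, quantify over the patterns of that component that have the new shape and project to the old pattern. The extension property of $C_a$ and $C_b$ makes this translation correct.

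Consider finally an induction $X_i(\bar x_i)\leftarrow\psi_i$. Its bodies have no free first-order variables other than the $\bar x_i$. By the induction hypothesis, its operator maps invariant relations to invariant relations. All its stages are thus invariant, and its least fixed point is the least tuple of invariant relations closed under the operator. Closure is expressible in MSO: for each $i$ and $s$, whenever compatible $\alpha,\beta$ satisfy $(\psi_i)_s$, the relevant one of them belongs to $(X_i)_s$. Membership in the least fixed point is expressed by quantifying universally over all closed families of sets $(X_i)_s$.

\item \emph{Conclusion.} We obtain one MSO sentence that holds in $M_a\sqcup M_b$ exactly when $\varphi$ holds in $D_{a,b}$. Let $r$ be its quantifier rank. Choose $a<b$ such that $M_a$ and $M_b$ agree on all sentences of rank at most $r$. By the composition theorem, $\varphi$ has the same value on $D_{a,a}$ and $D_{a,b}$. The query $d_1<d_2$ is false on the first database and true on the second.

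For a program $\Pi$, the operator $g_{\Pi_D}$ is defined, uniformly in $D$, by a parameter-free simultaneous induction with the arities of $\Pi$. Its argument occurs only negatively. The argument of $g_{\Pi_D}\circ g_{\Pi_D}$ therefore occurs only positively. By~\eqref{eq:alt}, the true atoms of $\Pi$ are defined by a parameter-free formula with the same arities. The assertion about programs follows.\qedhere
\end{enumerate}
\end{proof}

\end{document}
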